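\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bv}{\mathbf v}
\newcommand{\bV}{\mathbf V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

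\title{Stochastic Hamilton--Jacobi--Bellman equations with controlled jumps of infinite activity: Sobolev solutions for semiconcave data without non-degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the backward stochastic integro-differential equation
\[
\left\{
\begin{aligned}
-dV={}&\Big[\tfrac12\tr(\sigma\sigma^\top D^2V)+\tr(\sigma D\Phi)
+\min_{u\in U}\Big\{b\cdot DV+\int_E\big[V^e(x+g)-V^e(x)-g\cdot DV\big]\nu(de)+f\Big\}\Big]dt\\
&-\Phi\,dW-\int_E\Psi\,\tilde\mu(de,dt),\qquad V^e:=V(t-)+\Psi(t,e),\\
V(T)={}&h,
\end{aligned}\right.
\]
which comes from a recursive control problem for a jump-diffusion with random coefficients. The control enters the drift $b$, the jump amplitude $g$ and the generator $f$, but not $\sigma$. The data are bounded and Lipschitz, and the jump maps are uniformly invertible. Suppose that the coefficients have H\"older regularity of order $\beta\in(1,2]$ and that the costs are semiconcave of order $\beta$, where either $\beta=2$ or $\beta$ exceeds the activity index of the jumps. We prove that the equation has a unique semiconcave Sobolev solution and that it is given by the value function. No non-degeneracy is needed, and $\nu$ may be infinite. For truncated $\alpha$-stable jumps, $1<\alpha<2$, the condition $\beta>\alpha$ is sharp. When $\beta=2$ or $\sigma=0$, the value function is a semimartingale at almost every $x$. We also prove well-posedness for merely Lipschitz data when $\nu$ is finite and the equation is super-parabolic. An example shows that, with controlled jumps and $n\ge5$ state variables, this last result fails in unweighted Sobolev spaces.
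\end{abstract}

\textbf{Keywords}: Stochastic HJB equation; Random coefficients; Controlled jumps; Semiconcavity; Backward stochastic partial differential equation

\section{Introduction}

When the coefficients of a control problem are random, its value function is a random field, and the Bellman equation becomes a backward stochastic partial differential equation (BSPDE). Peng \cite{Peng} introduced this stochastic Hamilton--Jacobi--Bellman (HJB) equation and solved it in Sobolev spaces for an uncontrolled, non-degenerate diffusion. For Brownian noise the theory has since advanced considerably. Qiu studied weak solutions through stochastic potentials \cite{Qiu17} and introduced viscosity solutions \cite{Qiu18}. He has recently proved uniqueness of viscosity solutions for controlled and degenerate diffusion \cite{Qiu26}. Cardaliaguet and Souganidis \cite{CS} and Cardaliaguet, Seeger and Souganidis \cite{CSS} treated degenerate equations with additive common noise in classes of semiconcave functions.

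Less is known in the presence of jumps. The closest work is that of Meng, Dong, Shen and Tang \cite{MDST}. They derived the equation for recursive costs and stated an existence and uniqueness theorem in Sobolev spaces \cite[Theorem 5.5]{MDST}. It requires a finite jump measure, an uncontrolled diffusion coefficient, and a non-degenerate block of Brownian noise of which the data are independent. The Sobolev solution is not identified there with the value function, and the authors ask when the value function is a semimartingale. Liang and Meng \cite{LM} study viscosity solutions for a finite jump measure, with uniqueness for a deterministic super-parabolic diffusion coefficient. Meng and Zhang \cite{MZ} obtain strong solutions of linear, uniformly parabolic equations, again for a finite jump measure. Chen and Tang \cite{CT} treat degenerate semilinear equations with smooth coefficients, in which the jump amplitude is not controlled.

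In this paper we remove both the non-degeneracy and the finiteness of the jump measure from the Sobolev theory. Controlled jumps of infinite variation put an operator of any order below two under the minimum, so that for $\sigma=0$ the equation is fully nonlinear. What replaces the two hypotheses is a bound of order $|y|^\beta$ on the second differences of the data, one-sided for the costs. Theorem \ref{thm:main} gives existence, uniqueness in the corresponding semiconcave class, and identification with the value function in each of three cases:
\begin{enumerate}
\item[(a)] $\beta=2$, with square integrable jump sizes;
\item[(b)] $1<\beta<2$, with jump sizes in $L^\alpha(\nu)$ for some $\alpha<\beta$;
\item[(c)] $\beta=1$, with a finite jump measure and the non-degeneracy of \cite{MDST}.
\end{enumerate}
In (a) and (b) the diffusion may vanish, and the data may depend on all of the noise. As in \cite{MDST}, $\sigma$ is uncontrolled and the jump maps are invertible. We take the data bounded and globally Lipschitz, whereas \cite{MDST} allows some growth but requires square integrability in $x$.

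Corollary \ref{cor:semi} answers the semimartingale question for almost every $x$ in case (a), and in case (b) when $\sigma=0$. Proposition \ref{prop:sharp} shows that for truncated $\alpha$-stable jumps both solvability and the semimartingale property can fail as soon as $\beta\le\alpha$. Case (c) supplies a correction to \cite[Theorem 5.5]{MDST}. The proof of that theorem passes from $L^2$ bounds for each control to an $L^2$ bound for the infimum. This is valid for finite control sets, but Proposition \ref{prop:L2} shows that the statement, as given in the arXiv version, fails in general.

The proof has two main ingredients. The first is an energy estimate for spatial differences along the stochastic flow (Lemma \ref{lem:energy}). It gives the martingale part $\beta/2$ derivatives without any ellipticity, which is what is needed to sum the small jumps. Reading the equation along a flow as a monotone process plus a martingale follows \cite{Qiu17}. The second is a version of Jensen's lemma \cite{Jensen} for semiconcavity of order $\beta<2$ (Lemma \ref{lem:jensen}), in which the random linear perturbation is supplemented by periodic ones on infinitely many scales. We combine it with the extremal aiming construction of Krasovskii and Subbotin \cite{KS}. Semiconcavity as a uniqueness criterion is classical for deterministic equations; see \cite{Lions}.

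The paper proceeds as follows. Section 2 formulates the control problem, and Section 3 collects estimates for it. Section 4 defines solutions and states the main theorem. Existence is proved in Section 5 and uniqueness in Section 6. Section 7 contains the two counterexamples.

\section{Notation and problem formulation}

\subsection{Notation}

Fix $T<\infty$. Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure with a $\sigma$-finite characteristic measure $\nu$ on a standard Borel space $E$, and let $\tilde\mu$ be its compensated measure. The filtration $\mathbb F=(\mathscr F_t)$ is the augmented one generated by $W$ and $\mu$. We write $\EE_t=\EE[\,\cdot\,|\mathscr F_t]$, $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $\avg$ for an integral average.

Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\zeta(x)=e^{-\langle x\rangle}$ on $\R^n$. Then $|D\zeta|+|D^2\zeta|\le C\zeta$ and $\zeta(x+y)\le e^{|y|}\zeta(x)$. Second differences are denoted by
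\[
\Delta_yw(x)=w(x+y)+w(x-y)-2w(x).
\]
We use the following spaces.
\begin{itemize}
\item $L^p_\zeta$ and $H^1_\zeta$ are the Lebesgue and Sobolev spaces for the measure $\zeta\,dx$.
\item $\LL^p$ and $\LL^p_\nu$ consist of the predictable fields in $L^p(\PP\otimes dt\otimes\zeta dx)$ and $L^p(\PP\otimes dt\otimes\nu\otimes\zeta dx)$, respectively.
\item $\cK_\beta(C)$, for $1\le\beta\le2$, consists of the $C$-Lipschitz functions $w$ with $|w|\le C$ and $\Delta_yw\le C|y|^\beta$ for all $y$.
\end{itemize}
The set $\cK_\beta(C)$ is compact for locally uniform convergence. On this set, that convergence is therefore equivalent to convergence in $L^2_\zeta$ and to convergence of distributions.

For $0<\eps\le1$, $w_\eps=w*\eta_\eps$ is the mollification in $x$. The smooth probability density $\eta$ is supported in the unit ball and is chosen of the form $\eta'*\eta'$, with $\eta'$ also a mollifier. Left limits are understood in stochastic integrands.

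\subsection{The control problem}

Let $U$ be a compact metric space. A control is a $U$-valued predictable process. Given $(t,x)$ and a control $u$, consider on $[t,T]$ the system
\begin{align}
dX_s&=b(s,X_s,u_s)\,ds+\sigma(s,X_s)\,dW_s+\int_Eg(s,e,X_{s-},u_s)\,\tilde\mu(de,ds),\label{eq:X}\\
dY_s&=-f\Big(s,X_s,u_s,Y_s,Z_s,\int_EK_s(e)l(s,e)\nu(de)\Big)ds+Z_s\,dW_s+\int_EK_s(e)\,\tilde\mu(de,ds),\label{eq:Y}
\end{align}
with $X_t=x$ and $Y_T=h(X_T)$. The cost and the value function are
\[
J(t,x;u)=Y_t,\qquad V(t,x)=\essinf_uJ(t,x;u).
\]

\begin{ass}\label{A1}
The coefficients $b,\sigma,g,f,l$ are predictable, jointly measurable and continuous in $u$, and $h$ is $\mathscr F_T\otimes\mathscr B(\R^n)$-measurable. There are a constant $L\ge2$ and functions $\rho,\ell:E\to[0,L]$ in $L^2(\nu)$ such that the following hold.
\begin{enumerate}
\item[(i)] $b$, $\sigma$, $h$ and $f(t,x,u,0,0,0)$ are bounded by $L$. The functions $b,\sigma,h$ are $L$-Lipschitz in $x$. The function $f(t,x,u,y,z,k)$ is $L$-Lipschitz in $(x,y,z,k)$ and nondecreasing in $k$, and $0\le l(t,e)\le\ell(e)$.
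\item[(ii)] For fixed $(\omega,t,e,u)$,
\[
|g(x)|\le\rho(e),\qquad|g(x)-g(x')|\le\rho(e)|x-x'|,\qquad|x+g(x)-x'-g(x')|\ge L^{-1}|x-x'|.
\]
\end{enumerate}
\end{ass}

\begin{ass}\label{A2}
For some $\beta\in[1,2]$ and all increments $y$,
\[
|\Delta_yb|,\ |\Delta_y\sigma|\le L|y|^\beta,\qquad|\Delta_yg|\le L\rho(e)|y|^\beta,\qquad\Delta_yh,\ \Delta_yf\le L|y|^\beta.
\]
The differences are taken in $x$, except for $f$, where they are taken jointly in $x$ and the last three arguments.
\end{ass}

For $\beta=1$ this follows from Assumption \ref{A1}. The next assumption relates $\beta$ to the noise.

\begin{ass}\label{A3}
One of the following holds.
\begin{enumerate}
\item[(a)] $\beta=2$.
\item[(b)] $1<\beta<2$, and $\int_E\rho^\alpha\,d\nu<\infty$ for some $\alpha\in(1,\beta)$.
\item[(c)] $\beta=1$ and $\nu(E)<\infty$. There is a splitting $W=(W',W'')$, $\sigma=(\sigma',\sigma'')$ such that $\sigma'\sigma'^\top\ge L^{-1}I$, and the measurability in Assumption \ref{A1} holds for the filtration generated by $W''$ and $\mu$.
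\end{enumerate}
\end{ass}

Since $\rho$ is bounded, requiring $\alpha>1$ in (b) is no restriction.

\section{Preliminary results}

Assumptions \ref{A1} and \ref{A2} hold throughout this section, and the constants do not depend on $t$ or on the control. Part (ii) of the first lemma is a variant of the equivalence of norms in \cite{BM}.

\begin{lem}\label{lem:flow}
Fix $t$ and a control, and let $(X^x,Y^x,Z^x,K^x)$ solve \eqref{eq:X}--\eqref{eq:Y}.
\begin{enumerate}
\item[(i)] For every real $p$ and $x\ne x'$,
\[
\EE_t\sup_s|X^x_s-X^{x'}_s|^p\le C_p|x-x'|^p,\quad
\EE_t\sup_se^{p|X^x_s-x|}\le C_p,\quad
\EE_t\sup_s|\Delta_yX^x_s|^2\le C|y|^{2\beta}.
\]
For $p\ge2$,
\[
\EE_t\Big[\sup_s|Y_s^x-Y_s^{x'}|^p+\Big(\int_t^T\big(|Z^x-Z^{x'}|^2+\|K^x-K^{x'}\|_\nu^2\big)ds\Big)^{p/2}\Big]\le C_p|x-x'|^p.
\]
\item[(ii)] There is a random field $\Xi(x)\ge1$ with $\sup_x\EE\,\Xi(x)^p\le C_p$ for all $p$ such that, for a.e.\ $(\omega,s)$ and all Borel $F\ge0$,
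\begin{equation}\label{eq:equiv}
\int F(X^x_s)\,\Xi(x)^{-1}\zeta(x)\,dx\le\int F\zeta\,dx\le\int F(X_s^x)\,\Xi(x)\zeta(x)\,dx.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The first two bounds follow from It\^o's formula and the Burkholder and Gronwall inequalities. For $p<0$ one uses the last condition in Assumption \ref{A1}(ii); see \cite{Kun04}. The third follows in the same way from
\[
|b(X^{x+y})+b(X^{x-y})-2b(X^x)|\le L|X^{x+y}-X^{x-y}|^\beta+L|\Delta_yX^x|
\]
and its analogues for $\sigma$ and $g$. The last bound is the $L^p$ stability estimate for Lipschitz BSDEs with jumps \cite{KP}.

Under Assumption \ref{A1}, $x\mapsto X^x_s$ is a homeomorphism of $\R^n$ \cite{Kun04}. By (i) it belongs to $W^{1,p}_{\rm loc}$ for some $p>n$. Hence it is differentiable a.e.\ and satisfies the change of variables formula. For a unit vector $v$, Fatou's lemma bounds all moments of the two variables
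\[
\liminf_{k\to\infty}\,\sup_s\big(k|X_s^{x+v/k}-X_s^x|\big)^{\pm1},
\]
which dominate $|DX_s^xv|^{\pm1}$. For a matrix $A$ we have $|\det A|\le\prod_i|Ae_i|$ and $|\det A|^{-1}=\avg_{|v|=1}|Av|^{-n}$. Thus $|\det DX^x_s|\,\zeta(X_s^x)/\zeta(x)$ lies between $\Xi(x)^{-1}$ and $\Xi(x)$ for a field $\Xi$ as stated. This proves (ii), using only Assumption \ref{A1}.
\end{proof}

Set $Q(y,z,K)=L\big(|y|+|z|+(\int_EKl\,d\nu)^-\big)$. This function is subadditive, and
\begin{equation}\label{eq:fQ}
f\Big(s,x',u,y',z',\int K'l\,d\nu\Big)-f\Big(s,x,u,y,z,\int Kl\,d\nu\Big)\le L|x-x'|+Q(y-y',z-z',K-K').
\end{equation}
We use the comparison theorem for BSDEs with jumps \cite{BBP} in the following quantitative form.

\begin{lem}\label{lem:lin}
Let $p>1$, and let $P$ be a c\`adl\`ag adapted process on $[t,t']$ with $\EE\sup|P|^p<\infty$. Suppose that, apart from downward jumps at finitely many deterministic times,
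\[
dP=a\,ds+Z\,dW+\int_EK\,\tilde\mu(de,ds),\qquad a\le Q(P,Z,K)+\gamma,
\]
where $\gamma\ge0$ and $|a|+\gamma+|Z|^2+\|K\|_\nu^2$ is a.s.\ integrable. Then
\[
P_t^-\le C_p\Big(\EE_t\Big(P_{t'}^-+\int_t^{t'}\gamma\,ds\Big)^p\Big)^{1/p}.
\]
If $P\ge-c$ for a constant $c\geq0$, then $\int\gamma\,ds$ may be replaced by $(1+c)(1\wedge\int\gamma\,ds)$.
\end{lem}

\begin{proof}
Write $Q=-(a_0P+a_1\cdot Z+a_2\int Kl\,d\nu)$ with predictable $|a_0|,|a_1|\le L$ and $0\le a_2\le L$. Let $\Lambda_t=1$ and
\[
d\Lambda=\Lambda_-\Big(a_0\,ds+a_1\,dW+a_2\int_El\,\tilde\mu(de,ds)\Big).
\]
Then $\Lambda>0$, $\EE_t\sup\Lambda^q\le C_q$ for all $q\geq1$, and $\Lambda P-\int\Lambda\gamma\,ds$ is a local supermartingale. Localization and H\"older's inequality give the estimate, with any stopping time in place of $t'$. For the last assertion, stop when $\int\gamma\,ds$ reaches $1$.
\end{proof}

For deterministic data, estimates of the next kind can be found in \cite{Jing,Mou}.

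\begin{lem}\label{lem:value}
There is a constant $C_0$ such that $J(t,\cdot\,;u)$ and $V(t,\cdot)$ have versions in $\cK_\beta(C_0)$.
\end{lem}

\begin{proof}
Lemma \ref{lem:lin} for $P=\pm Y$ gives boundedness, and Lemma \ref{lem:flow} gives the Lipschitz bound. Put $\Gamma^x=(X^x,Y^x,Z^x,\int K^xl\,d\nu)$. By the semiconcavity of $f$ and \eqref{eq:fQ}, Lemma \ref{lem:lin} applies to $P=-\Delta_yY^x$ with
\[
\gamma=L|\Gamma^{x+y}-\Gamma^{x-y}|^\beta+L|\Delta_yX^x|,\qquad
P_T^-\le L|X_T^{x+y}-X_T^{x-y}|^\beta+L|\Delta_yX_T^x|.
\]
Taking $p=2$ and using Lemma \ref{lem:flow}, we get $\Delta_yJ\le C|y|^\beta$. A single countable family of controls realizes the essential infimum at all rational $x$, and hence at all $x$. Finally, $\cK_\beta(C_0)$ is closed under infima.
\end{proof}

The last lemma of this section controls a supremum over all possible jump destinations.

\begin{lem}\label{lem:R}
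Let $w\in\cK_\beta(C)$ with $\beta>1$. At each point $x$ of differentiability,
\begin{equation}\label{eq:super}
w(x+y)\le w(x)+y\cdot Dw(x)+C'|y|^\beta.
\end{equation}
Moreover, $R_rw(x):=\sup_{|y|\le r}|w(x+y)-w(x)-y\cdot Dw(x)|$ satisfies $\int R_rw\,\zeta\,dx\le C'r^\beta$ for $r\le2L$. The constant $C'$ depends only on $C,\beta,n,L$.
\end{lem}

\begin{proof}
Iterating $w(x+y)-w(x)\le2[w(x+y/2)-w(x)]+C|y/2|^\beta$ gives \eqref{eq:super}. Hence
\[
q(y)=C'(2r)^\beta-w(x+y)+w(x)+y\cdot Dw(x)
\]
is nonnegative on $B_{2r}$. For $|y|\le r$, semiconcavity gives
\[
q(y)\le\avg_{B_r(y)}q+Cr^\beta\le2^n\avg_{B_{2r}}q+Cr^\beta.
\]
The linear term has average zero on $B_{2r}$, so $R_rw(x)\le C''r^\beta+2^n\big(w(x)-\avg_{B_{2r}(x)}w\big)$. After integration against $\zeta$, the averaging can be moved onto $\zeta$, and the last term contributes $O(r^2)$.
\end{proof}

\section{The stochastic HJB equation with jumps}

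For a triplet $\bv=(v,\Phi,\Psi)$, let $v^e=v(t-,\cdot)+\Psi(t,e,\cdot)$ be the field after a jump with mark $e$. With $g=g(t,e,x,u)$, define
\begin{align*}
Z\bv&=\Phi+\sigma^\top Dv,\qquad K^u\bv(e,x)=v^e(x+g)-v(x),\qquad
\cL\bv=\tfrac12\tr(\sigma\sigma^\top D^2v)+\sum_{i,k}\sigma_{ik}D_i\Phi_k,\\
H^u\bv&=b\cdot Dv+\int_E\big[v^e(x+g)-v^e(x)-g\cdot Dv\big]\nu(de)+f\Big(t,x,u,v,Z\bv,\int_EK^u\bv\;l\,d\nu\Big).
\end{align*}
Since $\sigma$ is Lipschitz, one integration by parts defines $\cL\bv$ as a distribution whenever $v\in H^1_\zeta$ and $\Phi\in L^2_\zeta$. The stochastic HJB equation of \cite{MDST}, with its two nonlocal terms combined, is
\begin{equation}\label{eq:HJB}
-dv=\Big(\cL\bv+\min_{u\in U}H^u\bv\Big)dt-\Phi\,dW-\int_E\Psi\,\tilde\mu(de,dt),\qquad v(T)=h.
\end{equation}
The nonlocal integrand in $H^u\bv$ is dominated, for all $u$ at once, by
\[
\cN\bv(t,e,x)=\sup_{|y|\le\rho(e)}\big|v^e(x+y)-v^e(x)-y\cdot Dv(x)\big|.
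\]

\begin{defn}\label{def}
A triplet $\bv=(v,\Phi,\Psi)$ is a solution of \eqref{eq:HJB} if, for some constant $C$,
\begin{enumerate}
\item[(i)] $v$ is an adapted c\`adl\`ag process in $\cK_\beta(C)$, and $v^e\in\cK_\beta(C)$ for a.e.\ $(\omega,t,e)$;
\item[(ii)] $\Phi\in\LL^2$, $\Psi\in\LL^2_\nu$ and $\cN\bv\in\LL^1_\nu$;
\item[(iii)] the integral form of \eqref{eq:HJB}, tested against any $\varphi\in C_c^\infty(\R^n)$, holds a.s.\ for all $t$.
\end{enumerate}
In case (c) we also require, as in \cite{MDST}, that the components of $\Phi$ belonging to $W'$ vanish.
\end{defn}

By (ii) and dominated convergence, $H^u\bv$ is continuous in $u$ at a.e.\ $(\omega,t,x)$. So the minimum in \eqref{eq:HJB} is an ordinary pointwise minimum of absolutely convergent integrals. If $\rho\in L^1(\nu)$, the condition on $\cN\bv$ follows from (i).

Our main result is the following.

\begin{thm}\label{thm:main}
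Let Assumptions \ref{A1}--\ref{A3} hold. Then \eqref{eq:HJB} has a unique solution in the sense of Definition \ref{def}. Its first component is a modification of the value function $V$.
\end{thm}

\begin{cor}\label{cor:semi}
Let Assumptions \ref{A1}--\ref{A3} hold, and take this modification of $V$.
\begin{enumerate}
\item[(i)] If $\sigma=0$, then for a.e.\ $x$ the integral form of \eqref{eq:HJB} holds at $x$, a.s.\ for all $t$. In particular, $V(\cdot,x)$ is a semimartingale with absolutely continuous drift.
\item[(ii)] If $\beta=2$, then $V(\cdot,x)$ is a semimartingale for a.e.\ $x$.
\end{enumerate}
\end{cor}

\begin{rmk}
In the degenerate case, semiconcavity cannot be dropped from the definition. The equation $-\partial_tv=\min_{|u|\le1}u\,\partial_xv$ with $v(T)=0$ is satisfied a.e.\ both by $0$ and by $\min(0,|x|-T+t)$.
\end{rmk}

Two lemmas will be used in both halves of the proof. Since
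\[
K^u\bv=\Psi+g\cdot Dv+\big[v^e(x+g)-v^e(x)-g\cdot Dv\big],
\]
any two triplets satisfy
\begin{equation}\label{eq:Hlip}
\sup_u|H^u\bv-H^u\bv'|\le C\Big(|v-v'|+|Dv-Dv'|+|\Phi-\Phi'|+\|\Psi-\Psi'\|_\nu+\int_E\cN(\bv-\bv')\,d\nu\Big).
\end{equation}

\begin{lem}\label{lem:stab}
Let $v^j,v^{j,e}\in\cK_\beta(C)$ a.e. Suppose that $(v^j,Dv^j,\Phi^j)\to(v,Dv,\Phi)$ in $\LL^2$, that $\Psi^j\to\Psi$ in $\LL^2_\nu$, and that
\begin{equation}\label{eq:tail}
\lim_{\delta\to0}\ \sup_j\big\|1_{\{\rho\le\delta\}}\cN\bv^j\big\|_{\LL^1_\nu}=0.
\end{equation}
Then $v^e\in\cK_\beta(C)$ a.e., $\cN\bv\in\LL^1_\nu$, and $\sup_u|H^u\bv^j-H^u\bv|\to0$ in $\LL^1$.
\end{lem}

\begin{proof}
Every subsequence has a further subsequence along which $Dv^j\to Dv$ a.e.\ and, for a.e.\ $(\omega,t,e)$, $v^{j,e}\to v^e$ in $L^2_\zeta$, hence locally uniformly. So $\cN(\bv^j-\bv)\to0$ a.e. These functions are uniformly bounded, and $\nu(\rho>\delta)<\infty$. On $\{\rho\le\delta\}$ we use \eqref{eq:tail}, which passes to $\bv$ by Fatou's lemma. Therefore $\cN(\bv^j-\bv)\to0$ in $\LL^1_\nu$, and \eqref{eq:Hlip} finishes the proof.
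\end{proof}

\begin{lem}\label{lem:moll}
Let $\bv$ be a solution, and put
\[
r_\eps=\big(\cL\bv+\min_uH^u\bv\big)_\eps-\cL\bv_\eps-\min_uH^u\bv_\eps,\qquad
m^u_\eps=H^u\bv_\eps-\min_{u'}H^{u'}\bv_\eps\ge0.
\]
Then $r_\eps\to0$ in $\LL^1$. Along any solution of \eqref{eq:X},
\begin{equation}\label{eq:IW}
\begin{aligned}
dv_\eps(s,X_s)={}&\Big[m_\eps^{u_s}-r_\eps-f\Big(s,X_s,u_s,v_\eps,Z\bv_\eps,\int_EK^{u_s}\bv_\eps\,l\,d\nu\Big)\Big]ds\\
&+Z\bv_\eps\,dW+\int_EK^{u_s}\bv_\eps\,\tilde\mu(de,ds),
\end{aligned}
\end{equation}
where the fields on the right are evaluated at $(s,X_{s-})$.
\end{lem}

\begin{proof}
Friedrichs' commutator lemma says that $(aD_iF)_\eps-aD_iF_\eps$ is bounded by $C\|F\|_{L^2_\zeta}$ in $L^2_\zeta$ and tends to zero there, when $a$ is bounded and Lipschitz. Thus $(\cL\bv)_\eps-\cL\bv_\eps\to0$ in $\LL^2$. Since $\cN\bv_\eps\le(\cN\bv)_\eps$, Lemma \ref{lem:stab} applies to $\bv_\eps$. Hence $r_\eps\to0$.

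Formula \eqref{eq:IW} is the It\^o--Wentzell formula with jumps. To verify it here, write
\[
v_\eps(s,X_s)=\int(v*\eta'_\eps)(s,y)\,\eta'_\eps(X_s-y)\,dy,
\]
apply the product rule for each $y$, and integrate in $y$. The covariations contribute the drift
\[
\sum_{i,k}\sigma_{ik}D_i\Phi_{k,\eps}+\int_E[\Psi_\eps(e,X+g)-\Psi_\eps(e,X)]\nu(de).
\]
The integral converges absolutely because $\rho\in L^2(\nu)$ and $\Psi\in\LL^2_\nu$.
\end{proof}

\section{Existence}

\subsection{Approximating backward stochastic evolution equations}

Let $u^1,u^2,\dots$ be dense in $U$. Put $U_j=\{u^1,\dots,u^j\}$ and $g^j=g1_{\{\rho>1/j\}}$, and define $H^u_j$ and $K^u_j$ with $g^j$ in place of $g$. Consider the equation
\begin{equation}\label{eq:approx}
-dV^j=\Big(\frac{\tr D^2V^j}{2j^2}+\cL\bV^j+F^j\Big)dt-\Phi^jdW-\int_E\Psi^j\tilde\mu(de,dt),\qquad F^j=\min_{u\in U_j}H^u_j\bV^j,
\end{equation}
with $V^j(T)=h$, for the triplet $\bV^j=(V^j,\Phi^j,\Psi^j)$.

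We use \cite[Theorems 5.2 and 5.3]{MDST}, which concern the equation
\[
dY=(\mathcal AY+\mathcal BZ+F(Y,Z,R))\,dt+Z\,dW+\int_ER\,\tilde\mu(de,dt)
\]
in a Gelfand triple $\mathcal V\subset\mathcal H\subset\mathcal V^*$. Suppose that the predictable operators $\mathcal A:\mathcal V\to\mathcal V^*$ and $\mathcal B:\mathcal H^d\to\mathcal V^*$ are uniformly bounded and satisfy
\[
2\langle\mathcal A\phi,\phi\rangle+C\|\phi\|_{\mathcal H}^2\ge c\|\phi\|^2_{\mathcal V}+\|\mathcal B^*\phi\|^2,\qquad c>0.
\]
Suppose also that $F:\mathcal V\times\mathcal H^d\times L^2(\nu;\mathcal H)\to\mathcal H$ is uniformly Lipschitz, and that $F(0)$ and the terminal value are square integrable. Then there is a unique solution that is square integrable in these three spaces, and $Y$ is c\`adl\`ag in $\mathcal H$ with $\EE\sup\|Y\|_{\mathcal H}^2<\infty$. Finiteness of $\nu$ is a standing assumption in \cite{MDST}, but the Galerkin and continuation proof of this result does not use it.

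Take $\mathcal V=H^1_\zeta$ and $\mathcal H=L^2_\zeta$. Integration by parts gives
\begin{equation}\label{eq:ibp}
2\langle\cL\bv,v\zeta\rangle=\int\big(|\Phi|^2-|Z\bv|^2\big)\zeta\,dx+O\Big(\int|v|(|Dv|+|\Phi|)\zeta\,dx\Big).
\end{equation}
Together with the added Laplacian, this yields the coercivity condition. The nonlinearity is Lipschitz because $U_j$ is finite, $\nu(\rho>1/j)<\infty$, and composition with $x+g^j$ is bounded on $L^2_\zeta$. So \eqref{eq:approx} has a unique solution. In case (c) it can be solved in the filtration of $(W'',\mu)$, so the $W'$ components of $\Phi^j$ vanish.

Adjoin an independent $n$-dimensional Brownian motion $B$, and call the enlarged filtration $\bar{\mathbb F}$. The \emph{$j$th control problem} has $U_j$-valued $\bar{\mathbb F}$-predictable controls, jump amplitude $g^j$, and the extra term $j^{-1}dB$ in \eqref{eq:X}. Its generator $f$ ignores the new components of $Z$. Denote its cost by $J^j$. Section 3 applies to this problem with constants independent of $j$.

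\begin{lem}\label{lem:ident}
The field $V^j$ is the value function of the $j$th problem. It is c\`adl\`ag in $\cK_\beta(C_0)$, and $V^{j,e}\in\cK_\beta(C_0)$ a.e. For each $(t,x)$, $V^j(t,x)\to V(t,x)$ in probability.
\end{lem}

\begin{proof}
\emph{Step 1: an occupation estimate.} Fix $j$ and $t$. We claim that for $q>1$ and every $\mathbb F$-predictable field $F\ge0$, the function
\begin{equation}\label{eq:occ}
x\mapsto\sup_u\EE\int_t^TF(s,X_s^{t,x,u})\,ds
\end{equation}
has a majorant whose $L^1_\zeta$ norm is at most $C_{j,q}\|F\|_{\LL^q}$.

Let $N$ be the number of atoms of $\mu$ in $(t,T]\times\{\rho>1/j\}$. A Girsanov transformation of $B$ alone removes the bounded drift $b-\int g^jd\nu$. It preserves the law of $(W,\mu)$, and the moments of its density are bounded uniformly in $u$. The control then matters only at the $N$ jump times. For $a\in U_j^k$, let $X^{x,a}$ solve
\[
dX=\sigma\,dW+j^{-1}dB+\int_Eg^j\,\mu(de,ds),\qquad X_t=x,
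\]
using the control value $a_i$ at the $i$th of these times, and $u^1$ if $i>k$. For $1<q'<q$, H\"older's inequality bounds \eqref{eq:occ} by
\[
C\Big(\sum_k\sum_{a\in U_j^k}\EE\Big[1_{\{N=k\}}\int_t^TF^{q'}(s,X_s^{x,a})\,ds\Big]\Big)^{1/q'}.
\]
Each flow $X^{x,a}$ satisfies \eqref{eq:equiv}, with moment bounds independent of $k$ and $a$. By H\"older's inequality again, the $L^1_\zeta$ norm of the last expression is at most
\[
C\Big(\sum_kj^k\,\PP(N=k)^c\Big)^{1/q'}\|F\|_{\LL^q}
\]
for some $c>0$. The series converges because $N$ is Poisson.

\emph{Step 2: verification.} Define $r_\eps$ and $m^u_\eps$ for \eqref{eq:approx} as in Lemma \ref{lem:moll}. Now $r_\eps\to0$ in $\LL^2$, because the nonlinearity is Lipschitz in the Hilbert norms. Formula \eqref{eq:IW} holds with the additional term $j^{-1}DV^j_\eps\,dB$. Also $|V^j_\eps(s,x)|\le C_\eps\zeta(x)^{-1/2}\|V^j(s)\|_{L^2_\zeta}$. So Lemma \ref{lem:lin} applies with $p=3/2$ to $P=\pm(Y-V^j_\eps(\cdot,X))$, and gives
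\begin{align*}
\EE\big(V^j_\eps(t,x)-J^j(t,x;u)\big)^+&\le o_\eps(x),\\
\EE\big(J^j(t,x;u)-V^j_\eps(t,x)\big)^+&\le o_\eps(x)+C\Big(\EE\int_t^Tm_\eps^{u_s}(s,X_s)^{3/2}ds\Big)^{2/3}.
\end{align*}
Here $o_\eps$ does not depend on $u$. It tends to zero in $L^1_\zeta$, by Step 1 with $F=|r_\eps|^{3/2}$ and $q=4/3$.

Take a partition $(t_i)$ of $[t,T]$. On $(t_i,t_{i+1}]$, let $u_s$ minimize $H^u_j\bV^j_\eps(s,X_{t_i})$ over $U_j$. Then
\[
m^{u_s}_\eps(s,X_s)\le C_{j,\eps}\big(1+\|V^j(s)\|+\|\Phi^j(s)\|+\|\Psi^j(s)\|\big)e^{|X_s|+|X_{t_i}|}|X_s-X_{t_i}|,
\]
with the weighted $L^2$ norms. Thus the term containing $m_\eps$ vanishes with the mesh. Letting $\eps\to0$ identifies $V^j(t,\cdot)$ with the value function of the $j$th problem.

By Lemma \ref{lem:value} and right continuity, a.s.\ $V^j(t)\in\cK_\beta(C_0)$ for all $t$. At each atom $(t,e)$ of $\mu$ we have $V^{j,e}=V^j(t)$. So the predictable set $\{V^{j,e}\notin\cK_\beta(C_0)\}$ is not charged by $\mu$, and hence not by its compensator.

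\emph{Step 3: convergence.} Extend $J$ to $\bar{\mathbb F}$-predictable controls. The usual stability estimates give
\[
|J^j-J|\le C\big(j^{-1}+\|\rho1_{\{\rho\le1/j\}}\|_\nu\big)
\]
uniformly in the control. They also show that $J$ is continuous in $L^2$ under convergence of controls in measure. Hence the essential infima of $J$ over $U_j$-valued controls decrease to a limit that is at most $V$.

It remains to see that observing $B$ does not lower $J$ below $V$. By density we may consider controls that are constant on the intervals of a partition $t=t_0<\dots<t_k=T$. Put $w_k=h$. Let $w_i(x)$ be the minimum, over constant controls in $U_j$, of the value at $t_i$ of \eqref{eq:Y} on $[t_i,t_{i+1}]$, with $X_{t_i}=x$ and terminal value $w_{i+1}(X_{t_{i+1}})$. Each $w_i$ is bounded, Lipschitz and $\mathscr F_{t_i}$-measurable. By comparison, all the controls under consideration have $J\ge w_0(x)$. Choosing a minimizer at each step gives an $\mathbb F$-predictable control with cost $w_0(x)$. Hence $w_0(x)\ge V(t,x)$.
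\end{proof}

\subsection{Uniform estimates for the small jumps}

Write $Z^j=Z\bV^j$ and $K^j=K^{u^1}_j\bV^j$.

\begin{lem}\label{lem:energy}
There is a constant $C$, independent of $j$ and $r>0$, such that
\begin{equation}\label{eq:energy}
\EE\int_0^T\!\!\int\avg_{|y|\le r}\Big(|Z^j(s,x+y)-Z^j(s,x)|+\|K^j(s,\cdot,x+y)-K^j(s,\cdot,x)\|_\nu\Big)\zeta(x)\,dx\,ds\le Cr^{\beta/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $X^x$ be the flow of the $j$th problem from time $0$ under the constant control $u^1$, and put $Y^x_s=V^j(s,X^x_s)$. As $\eps\to0$, the fields in \eqref{eq:IW} converge in $\LL^2$ or $\LL^2_\nu$. By \eqref{eq:equiv}, along a subsequence their compositions with $X^x$ converge in $L^2(ds)$ or $L^2(ds\otimes\nu)$ for a.e.\ $(x,\omega)$. Hence, for a.e.\ $x$,
\[
dY^x=dA^x-f^x\,ds+dM^x.
\]
Here $A^x$ is continuous and nondecreasing with $A^x_0=0$, and
\[
f^x=f\Big(s,X^x,u^1,Y^x,Z^j,\int K^jl\,d\nu\Big),\qquad
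dM^x=Z^jdW+j^{-1}DV^jdB+\int_EK^j\tilde\mu(de,ds),
\]
with the fields evaluated at $X^x_{s-}$.

Since $Y^x$ is bounded, after localization we have $\EE A^x_T\le C+C(\EE\langle M^x\rangle_T)^{1/2}$. It\^o's formula for $(Y^x)^2$ gives $\EE\langle M^x\rangle_T\le C+C\,\EE A^x_T$. Combining these with the equation for $Y^x$, we obtain
\begin{equation}\label{eq:AM}
\EE\langle M^x\rangle_T+\EE(A_T^x)^2\le C.
\end{equation}

Let $|y|\le1$, and apply It\^o's formula to $(Y^{x+y}-Y^x)^2$. We have $|Y^{x+y}-Y^x|\le C_0|X^{x+y}-X^x|$, and the differences of $Z^j$ and $K^j$ arising from $f$ are absorbed by Young's inequality. This gives
\[
\EE\langle M^{x+y}-M^x\rangle_T\le C|y|^2-4\,\EE\int_0^T(Y^{x+y}-Y^x)\,d(A^{x+y}-A^x).
\]
Multiply by $\zeta(x)$, integrate, and shift $x$ in the term containing $A^{x+y}$. The last term, with its sign, becomes
\[
4\,\EE\int\!\!\int_0^T\Big[\zeta(x)\Delta_yY^x+\big(\zeta(x-y)-\zeta(x)\big)(Y^{x-y}-Y^x)\Big]dA^x\,dx.
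\]
Because $dA^x\ge0$, only an upper bound for the bracket is needed. By the semiconcavity of $V^j$, the bracket is at most
\[
C\zeta(x)\sup_s\Big(|X_s^{x+y}-X_s^{x-y}|^\beta+|\Delta_yX^x_s|+|y|\,|X_s^{x-y}-X_s^x|\Big).
\]
Lemma \ref{lem:flow}(i), \eqref{eq:AM} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:lagr}
\int\EE\langle M^{x+y}-M^x\rangle_T\,\zeta(x)\,dx\le C|y|^\beta.
\end{equation}
For $|y|>1$ the same bound follows from \eqref{eq:AM}.

We return to the original coordinates. Let $G(s,x,x')$ be the expression in parentheses in \eqref{eq:energy}, with $x'=x+y$, and let $\kappa(y)=r^{-n}\langle y/r\rangle^{-n-3}$. By \eqref{eq:lagr},
\[
\EE\int_0^T\!\!\iint G(s,X_s^x,X_s^{x'})^2\,\kappa(x-x')\zeta(x)\,dx\,dx'\,ds\le Cr^\beta.
\]
Applying \eqref{eq:equiv} in each variable gives
\[
\iint G(s,x,x')\kappa(x-x')\zeta(x)\,dx\,dx'\le\iint G(s,X^x_s,X_s^{x'})\,\Pi\,\kappa(x-x')\zeta(x)\,dx\,dx',
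\]
where
\[
\Pi=\Xi(x)\Xi(x')\frac{\zeta(x')}{\zeta(X_s^{x'})}\Big(1+\frac{|x-x'|}{|X^x_s-X_s^{x'}|}\Big)^{n+3}.
\]
By Lemma \ref{lem:flow}, $\EE\Pi^2\le C$. Since $\kappa\ge cr^{-n}$ on $B_r$, the Cauchy--Schwarz inequality proves \eqref{eq:energy}.
\end{proof}

\begin{lem}\label{lem:tail}
The triplets $\bV^j$ satisfy \eqref{eq:tail}.
\end{lem}

\begin{proof}
In case (c) this follows from $\cN\bV^j\le2C_0\rho$. Let $\beta>1$, and fix $(\omega,t,e)$ with $r=\rho(e)>0$. In $K^j(e,x)=V^{j,e}(x+g^j)-V^j(x)$, expand both functions about a point $x$ at which they are differentiable. For $|y|\le r$ we have $|g^j(x+y)-g^j(x)|\le r^2$, so
\[
\big|K^j(e,x+y)-K^j(e,x)-y\cdot(DV^{j,e}-DV^j)(x)\big|\le2R_{2r}V^{j,e}(x)+R_rV^j(x)+C_0r^2.
\]
Averaging over $|y|\le r$ bounds $r|DV^{j,e}-DV^j|$. Since $\cN\bV^j\le R_rV^{j,e}+r|DV^{j,e}-DV^j|$, we get
\[
\cN\bV^j\le C\big(R_{2r}V^{j,e}+R_rV^j+r^2\big)+C\avg_{|y|\le\rho(e)}|K^j(e,x+y)-K^j(e,x)|.
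\]
By Lemma \ref{lem:R}, the first group contributes at most $C\int_{\{\rho\le\delta\}}\rho^\beta d\nu$ to \eqref{eq:tail}. It remains to treat the average.

In case (b), let $E_k=\{2^{-k-1}<\rho\le2^{-k}\}$, so that $\nu(E_k)\le C2^{k\alpha}$. By the Cauchy--Schwarz inequality in $e$ and \eqref{eq:energy}, the contribution of $E_k$ is at most
\[
C\nu(E_k)^{1/2}2^{-k\beta/2}\le C2^{-k(\beta-\alpha)/2},
\]
which is summable.

In case (a), $K^j(e,\cdot)$ is Lipschitz and hence differentiable a.e. Divide \eqref{eq:energy} by $r$ and let $r\to0$. Fatou's lemma bounds $\|DK^j\|_\nu$ in $\LL^1$, uniformly in $j$. The contribution of $\{\rho\le\delta\}$ is then at most
\[
C\big\|1_{\{\rho\le\delta\}}\rho\,DK^j\big\|_{\LL^1_\nu}\le C\|\rho1_{\{\rho\le\delta\}}\|_\nu,
\]
which tends to zero.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of existence in Theorem \ref{thm:main}]
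By Lemma \ref{lem:tail} and the bound $\cN\bV^j\le2C_0\rho$, the fields $\int\cN\bV^jd\nu$ are uniformly integrable. Moreover,
\[
|F^j|\le C\Big(1+|\Phi^j|+\|\Psi^j\|_\nu+\int_E\cN\bV^jd\nu\Big).
\]
Apply It\^o's formula to $\|V^j\|^2_{L^2_\zeta}$ and use \eqref{eq:ibp}. Since $V^j$ and $DV^j$ are uniformly bounded, this bounds $\Phi^j$ in $\LL^2$ and $\Psi^j$ in $\LL^2_\nu$. Consequently the $F^j$ are uniformly integrable. The same computation for $V^j-V^k$ gives
\[
\|Z^j-Z^k\|^2_{\LL^2}+\|\Psi^j-\Psi^k\|^2_{\LL^2_\nu}\le C\big\|(V^j-V^k)\big(1+|\Phi^j-\Phi^k|+|F^j|+|F^k|\big)\big\|_{\LL^1}+C(j^{-2}+k^{-2}).
\]
The right side tends to zero, because $V^j-V^k$ is bounded and tends to zero in measure by Lemma \ref{lem:ident}.

The gradients $DV^j$ also converge in $\LL^2$. In case (c) this follows from $|DV^j-DV^k|\le C|Z^j-Z^k|$. If $\beta>1$, inequality \eqref{eq:super} shows that locally uniform convergence in $\cK_\beta(C_0)$ implies convergence of the gradients at common points of differentiability.

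Thus $\bV^j$ converges to a triplet $\bV$ as required in Lemma \ref{lem:stab}. In addition,
\[
\sup_u|H_j^u\bV^j-H^u\bV^j|\le C\int_{\{\rho\le1/j\}}(\cN\bV^j+\rho\ell)\,d\nu\to0\quad\text{in }\LL^1,
\]
and $\min_{U_j}H^u\bV$ decreases to $\min_UH^u\bV$. Hence $F^j\to\min_UH^u\bV$ in $\LL^1$.

After testing \eqref{eq:approx}, every integral converges in probability, uniformly in $t$. So $V^j$ converges in the same sense in the compact space $\cK_\beta(C_0)$. The limit is c\`adl\`ag and satisfies \eqref{eq:HJB}. By Lemma \ref{lem:ident} it is a modification of $V$, which we use from now on.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:semi}]
If $\sigma=0$, the drift in \eqref{eq:HJB} belongs to $\LL^1$. Along a subsequence, for a.e.\ $x$, the mollified drift at $x$ converges in $L^1(\PP\otimes dt)$ and the mollified martingale integrands converge in $L^2$. This proves (i).

Let $\beta=2$. Estimate \eqref{eq:energy} passes to $Z\bV$ and bounds $D((Z\bV)_\eps)$ in $\LL^1$. The measure $D^2V$ is bounded above by $C_0I$, and $\int\zeta\tr D^2V=\int V\tr D^2\zeta$ is bounded. So $\int\zeta|D^2V|\le C$. Since $\Phi=Z\bV-\sigma^\top DV$, both $D^2V_\eps$ and $D\Phi_\eps$ are bounded in $\LL^1$. Therefore so is
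\[
\Gamma_\eps=\cL\bV_\eps+\min_uH^u\bV_\eps+r_\eps.
\]
For every partition and every $x$,
\[
\sum_i\EE\big|\EE_{t_i}V(t_{i+1},x)-V(t_i,x)\big|\le\liminf_{k\to\infty}\EE\int_0^T|\Gamma_{1/k}(s,x)|\,ds.
\]
By Fatou's lemma, the right side is finite for a.e.\ $x$. For such $x$, $V(\cdot,x)$ is a c\`adl\`ag quasimartingale, and hence a semimartingale \cite[Chapter III]{Protter}.
\end{proof}

\section{Uniqueness}

Let $\bv$ be any solution. It suffices to prove $v=V$, since $\Phi$ and $\Psi$ are then determined by the canonical decompositions of the tested equations.

\subsection{The upper bound}

\begin{lem}\label{lem:sub}
Let Assumption \ref{A1} hold, and let $t\le t'$. Let $X$ solve \eqref{eq:X} from a bounded $\mathscr F_t$-measurable state under any control, and let $Y$ solve \eqref{eq:Y} on $[t,t']$ with $Y_{t'}=v(t',X_{t'})$. Then $v(t,X_t)\le Y_t$, with equality if $U$ is a single point. In particular, $v\le V$.
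\end{lem}

\begin{proof}
First let $X_t=x$. By \eqref{eq:IW} and \eqref{eq:fQ}, Lemma \ref{lem:lin} applies to the bounded process $Y-v_\eps(\cdot,X)$. It gives
\[
\EE\big(v_\eps(t,x)-Y_t\big)^+\le C\eps+C\Big(\EE\Big[1\wedge\int_t^{t'}|r_\eps(s,X^x_s)|\,ds\Big]\Big)^{1/2}.
\]
By \eqref{eq:equiv}, the time integral tends to zero in $\PP\otimes\zeta dx$-measure. This proves the inequality for a.e.\ $x$. Both sides are Lipschitz in $x$, so it holds for all $x$, and then for random initial states by approximation with simple ones. If $U$ is a point, then $m_\eps=0$ and the argument also applies with the opposite sign.
\end{proof}

\subsection{A Jensen lemma for fractional semiconcavity}

The reverse inequality needs feedback controls. These can concentrate the state on a null set, whereas $r_\eps$ is small only in $\LL^1$. The next lemma lets us evaluate $r_\eps$ at minimum points whose law has a bounded density.

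\begin{lem}\label{lem:jensen}
Let $1<\alpha<\beta'<2$, or let $\alpha=\beta'=2$. There are a constant $C_1$ and a random function $\xi$ with values in $\cK_\alpha(C_1)$ that have the following property. Suppose that $w$ is deterministic and continuous, and that
\[
\Delta_yw(x)\le\Lambda|y|^{\beta'}\quad(|x|\le R,\ |y|\le1),\qquad\inf_{|x|\ge R}w>\inf w+2C_1.
\]
Then $w+\xi$ has a.s.\ a unique minimizer, and its law has a density bounded by a constant $C(n,\alpha,\beta',\Lambda,R)$. If $\alpha=2$, one can also take $|D^2\xi|\le C_1$.
\end{lem}

\begin{proof}
Let $p$ be uniform on $[0,1]^n$, and put $\chi_0(x)=\sum_ip_i\arctan x_i$ and $a_0=1$. Let $s_k=2^{-k^2}$.

Assume first that $\beta'<2$. Choose $\gamma\in(\alpha,\beta')$. For $k\ge1$ put
\[
a_k=s_k^{\gamma-2},\qquad\chi_k(x)=\frac{a_k}2\operatorname{dist}(x-y_k,s_k\mathbb Z^n)^2,
\]
where $y_k$ is uniform on $[0,s_k)^n$ and $p,y_1,y_2,\dots$ are independent. Then
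\[
|\chi_k|\le Cs_k^\gamma,\qquad\operatorname{Lip}\chi_k\le Cs_k^{\gamma-1},\qquad
\Delta_y\chi_k\le\min(a_k|y|^2,Cs_k^\gamma)\le Cs_k^{\gamma-\alpha}|y|^\alpha.
\]
So $\xi=\sum_{k\ge0}\chi_k$ and all its partial sums lie in $\cK_\alpha(C_1)$ for some $C_1$.

The minimizers of $w+\xi$ lie in $B_R$. The minimum is a concave function of $p$, and each minimizer $x$ gives it the supergradient $(\arctan x_i)_i$. Hence the minimizer $x^*$ is a.s.\ unique.

Now minimize $w+\sum_{k\le m}\chi_k$ over the lattice $s_{m+1}\mathbb Z^n$, and fix a lattice point $x\in B_R$. The vectors $q_k=D\chi_k(x)$ exist a.s.\ and are independent, with independent coordinates. For $k\ge1$ each coordinate is uniform on an interval of length $a_ks_k$. For $k=0$ each is uniform on an interval of length at least $(1+R^2)^{-1}$. Also,
\[
\chi_k(x+y)\le\chi_k(x)+q_k\cdot y+\tfrac12a_k|y|^2.
\]
Suppose that $x$ is a lattice minimizer. For $0\le j\le m$, compare it with the lattice points $x\pm s_{j+1}e_i$. These shifts leave every $\chi_k$ with $k>j$ unchanged. The two resulting inequalities confine the $i$th coordinate of $q_0+\dots+q_j$ to a deterministic interval of length at most
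\[
s_{j+1}\Big(\Lambda s_{j+1}^{\beta'-2}+\sum_{k\le j}a_k\Big).
\]
Integrating successively in $q_m,q_{m-1},\dots,q_0$, we find
\[
\PP(x\text{ is a lattice minimizer})\le C\prod_{j=1}^m\Big(\frac{s_{j+1}}{s_j}(1+\epsilon_j)\Big)^n,\qquad
\epsilon_j=\frac{\Lambda s_{j+1}^{\beta'-2}+\sum_{k<j}a_k}{a_j}.
\]
Here
\[
\epsilon_j\le\Lambda\,2^{(2-\beta')(j+1)^2-(2-\gamma)j^2}+j\,2^{-(2-\gamma)(2j-1)},
\]
which is summable because $\gamma<\beta'$. The probability is therefore at most $Cs_{m+1}^n$, with $C$ independent of $m$ and $x$.

As $m\to\infty$, the lattice minimizers converge to $x^*$ a.s. By Fatou's lemma, $\PP(x^*\in A)\le C|A|$ for every open cube $A$, and hence for every Borel set.

If $\beta'=2$, take $\xi=\chi_0$. The single comparison with $x\pm s_{m+1}e_i$ gives the bound $Cs_{m+1}^n$, and the rest of the proof is unchanged.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of uniqueness in cases (a) and (b)]
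\emph{Step 1: the perturbation.} In case (a), take $\alpha=\beta'=2$ and $\Theta_s=\mathrm{id}$. In case (b), take $\beta'\in(\alpha,\beta)$ and let $\Theta_s$ be the flow of $d\Theta=\sigma(s,\Theta)\,dW$. In that case $\sigma$ is bounded in $C^{1,\beta-1}$. By \cite[Theorem 4.6.5]{Kun90}, $\Theta$ is then a continuous flow of $C^1$ diffeomorphisms of class $C^{1,\beta'-1}_{\rm loc}$. Consequently, a.s.\ the $C^{1,\beta'-1}$ norms of $\Theta_s$ and $\Theta_s^{-1}$ on each ball are bounded uniformly in $s$.

Take $\xi$ from Lemma \ref{lem:jensen}, independent of $\mathscr F_T$, and adjoin it to the initial $\sigma$-field. This does not affect Lemmas \ref{lem:lin}, \ref{lem:moll} and \ref{lem:sub}. Let $\tilde\xi$ be any mollification of $\xi$, and put $\psi_s=\tilde\xi\circ\Theta_s^{-1}$. We claim that, along any solution of \eqref{eq:X}, $\psi_s(X_s)$ is a semimartingale whose drift and martingale integrands satisfy
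\begin{equation}\label{eq:Ups}
(a^\psi)^++|Z^\psi|+\|K^\psi\|_\nu\le\Upsilon(|X_s|).
\end{equation}
Here $\Upsilon$ is an a.s.\ finite, nondecreasing random function that depends only on $\Theta$ and the structural constants.

In case (a) this is It\^o's formula. In case (b) we have
\begin{align*}
d\psi_s(X_s)={}&\Big(b\cdot D\psi_s+\int_E\big[\psi_s(X_s+g)-\psi_s(X_s)-g\cdot D\psi_s\big]\nu(de)\Big)ds\\
&+\int_E\big[\psi_s(X_{s-}+g)-\psi_s(X_{s-})\big]\tilde\mu(de,ds).
\end{align*}
To see this, replace $g$ by $g^j$, and replace the drift $b-\int g^jd\nu$ by its accumulated increments at the points of a time grid. Between the finitely many jumps the state follows the flow $\Theta$, so $\psi_s(X_s)$ is constant there. Summing the jumps and refining the grid gives the formula for $g^j$, since $D\psi$ is continuous in $(s,x)$. Then let $j\to\infty$ by dominated convergence, using $\psi_s\in C^{1,\alpha-1}_{\rm loc}$ and $\rho\in L^\alpha(\nu)$.

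By \eqref{eq:super} for $\tilde\xi\in\cK_\alpha(C_1)$ and the local bounds on $\Theta^{-1}$, the first bracket is bounded above by a locally bounded random multiple of $\rho^\alpha$. The second is bounded in absolute value by such a multiple of $\rho$. These multiples do not depend on $\tilde\xi$, which proves \eqref{eq:Ups}.

\emph{Step 2: the minimum points.} For $\delta,\theta\in(0,1]$ and a constant $\lambda>0$ chosen below, put
\begin{align*}
\pi(s,x,x')&=e^{\lambda(T-s)}\big(\delta^{-1}|x-x'|^2+\delta\langle x\rangle\big),\\
M_s&=\min_{x,x'}\Big\{v_\eps(s,x)-V(s,x')+\pi(s,x,x')+\theta\,\xi(\Theta_s^{-1}x)\Big\}.
\end{align*}
Fix a partition $t=t_0<\dots<t_N=T$, and choose measurable minimizers $(x_i,x_i')$ for $M_{t_i}$. The function
\[
w_s(x)=v_\eps(s,x)+\min_{x'}\{\pi(s,x,x')-V(s,x')\}
\]
does not depend on $\xi$. Uniformly in $\eps$ and $s$, it is Lipschitz and satisfies
\[
\Delta_yw_s\le C_\delta(|y|^\beta+|y|^2),\qquad\delta\langle x\rangle-C\le w_s(x)\le C\langle x\rangle.
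\]
Hence $|x_i|,|x_i'|\le R$ for a constant $R=R(\delta)$. Freeze $(W,\mu)$ and apply Lemma \ref{lem:jensen} to $\theta^{-1}w_{t_i}\circ\Theta_{t_i}$. It follows that
\begin{equation}\label{eq:dens}
\text{given $(W,\mu)$, each $x_i$ has a density bounded by $D_{\delta,\theta}$},
\end{equation}
where $D_{\delta,\theta}$ is an a.s.\ finite random variable that does not depend on $\eps$, $i$ or the partition.

\emph{Step 3: a process with downward jumps.} On $(t_i,t_{i+1}]$, let $u_s$ be a predictable minimizer of $u\mapsto H^u\bv_\eps(s,x_i)$. Let $X$ and $X'$ solve \eqref{eq:X} under this control, starting from $x_i$ and $x_i'$. Let $Y'$ solve \eqref{eq:Y} along $X'$ with terminal value $V(t_{i+1},X'_{t_{i+1}})$. Choose $\tilde\xi$ so that $\kappa=\sup|\tilde\xi-\xi|\le\eps/(2N)$. On $[t_i,t_{i+1})$, with the last interval closed, set
\[
P_s=v_\eps(s,X_s)-Y'_s+\pi(s,X_s,X_s')+\theta\psi_s(X_s)-2i\kappa.
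\]
Lemma \ref{lem:sub}, applied to the solution $\bV$, gives $Y'_{t_i}\ge V(t_i,x_i')$. Hence $P_{t_i}\le M_{t_i}+\kappa-2i\kappa$. By the definition of $M$, the value at the end of the same interval is at least $M_{t_{i+1}}-\kappa-2i\kappa$. So $P$ jumps downward at the partition points. Also $P\ge-C$, and for every $x$,
\begin{equation}\label{eq:ends}
P_t\le v_\eps(t,x)-V(t,x)+C(\delta\langle x\rangle+\theta+\eps),\qquad P_T\ge-C(\delta+\theta+\eps).
\end{equation}

The processes $X$ and $X'$ use the same control. By Assumption \ref{A1} and It\^o's formula, the process $\pi(s,X_s,X_s')$ therefore has drift at most $(C-\lambda)\pi$, and its martingale integrands satisfy $|Z^\pi|+\|K^\pi\|_\nu\le C\pi$. Here $C$ does not depend on $\delta$ or $\lambda$. Moreover, $|X-X'|\le\pi$. Fix $\lambda$ large. By \eqref{eq:IW}, \eqref{eq:fQ}, \eqref{eq:Ups} and the subadditivity of $Q$, the process $P$ satisfies the hypotheses of Lemma \ref{lem:lin} with $p=2$ and
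\[
\gamma_s=m_\eps^{u_s}(s,X_s)+|r_\eps(s,X_s)|+C\theta\big(1+\Upsilon(|X_s|)\big)+C\eps.
\]

\emph{Step 4: the limits.} Write $\bar x_s=x_i$ on $(t_i,t_{i+1}]$. We have
\[
\EE\sup_{t_i\le s<t_{i+1}}|X_s-x_i|^2\le C(t_{i+1}-t_i).
\]
So, as the mesh tends to zero, $X_s-\bar x_s\to0$ in measure, and $\sup_s|X_s|$ stays bounded in probability.

On each ball, $\cN\bv_\eps\le C_\eps\int\cN\bv\,\zeta\,dx$. Hence, for a.e.\ $(\omega,s)$, the functions $m^u_\eps(s,x)$ and $r_\eps(s,x)$ are continuous in $(x,u)$, and their suprema over compact sets are a.s.\ integrable in $s$. Since $m_\eps^{u_s}(s,\bar x_s)=0$, it follows that
\[
\int_t^T\gamma_s\,ds\le\int_t^T|r_\eps(s,\bar x_s)|\,ds+C\theta\big(1+\Upsilon(R+1)\big)+C\eps+o(1),
\]
where $o(1)$ tends to zero in probability with the mesh.

Apply the last assertion of Lemma \ref{lem:lin} together with \eqref{eq:ends}. Average over $\xi$ using \eqref{eq:dens}, and let the mesh tend to zero. We obtain
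\begin{align*}
\EE\big(V(t,x)-v_\eps(t,x)\big)^+\le{}&C(\delta\langle x\rangle+\theta+\eps)
+C\Big(\EE\Big[1\wedge D_{\delta,\theta}\int_0^T\!\!\int_{B_R}|r_\eps|\,dx\,ds\Big]\Big)^{1/2}\\
&+C\big(\EE[1\wedge\theta\Upsilon(R+1)]\big)^{1/2}.
\end{align*}
Let $\eps\to0$, then $\theta\to0$, and finally $\delta\to0$. This gives $V\le v$, and Lemma \ref{lem:sub} gives equality.
\end{proof}

\begin{proof}[Proof of uniqueness in case (c)]
Let $\mathbf w=(w,\Phi,\Psi)$ be the difference of two solutions, and let $F$ be the difference of their minimized Hamiltonians. Put
\[
S(t)=\esssup_\omega\ \sup_{s\ge t,\,x}|w(s,x)|.
\]
The compensation argument in Lemma \ref{lem:ident} gives $\sup_x|w^e|\le S(t-)=S(t)$ for a.e.\ $(\omega,t,e)$. Non-degeneracy gives $|Dw|+|\Phi|\le C|Z\mathbf w|$. Since $\nu$ is finite, $|F|\le C_2(|Z\mathbf w|+S(t))$ for some constant $C_2$.

Put $\hat w=w-C_2\int_t^TS\,ds$. Apply It\^o's formula to $(\hat w_\eps^+)^2$ at each $x$, and discard the jump correction, which is nonnegative by convexity. Integrate against $\zeta$, integrate by parts as in \eqref{eq:ibp}, and let $\eps\to0$ using the lemmas of Friedrichs and Fatou. The term $C_2S$ in the bound for $F$ cancels, and we get
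\[
\EE\int\hat w^+(t)^2\zeta\,dx+\EE\int_t^T\!\!\int1_{\{\hat w>0\}}|Z\mathbf w|^2\zeta\,dx\,ds\le C\,\EE\int_t^T\!\!\int\hat w^+|Z\mathbf w|\,\zeta\,dx\,ds.
\]
The inequalities of Young and Gronwall give $\hat w\le0$. By symmetry $S(t)\le C_2\int_t^TS\,ds$, so $S=0$. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Two counterexamples}

Let $\nu(de)=|e|^{-1-\alpha}de$ on $E=\{0<|e|\le1\}$, with $1<\alpha<2$, and let $\rho(e)=|e|$. Then Assumption \ref{A3} holds for every $\beta\in(\alpha,2]$. This range cannot be enlarged.

\begin{prop}\label{prop:sharp}
For these $\nu$ and $\rho$, there are data with $n=1$ and $\sigma=0$ that satisfy Assumption \ref{A1}, and Assumption \ref{A2} for every $\beta\le\alpha$, such that $V(\cdot,x)$ is not a semimartingale for any $x$ and \eqref{eq:HJB} has no solution.
\end{prop}

\begin{proof}
Let $U$ be a point, $b=\sigma=f=l=0$ and $g=e$. Put
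\[
S_t=\int_0^t\!\!\int_Ee\,\tilde\mu(de,ds),\qquad\varphi(x)=\sum_{j\ge1}4^{-j\alpha}\cos(4^jx),\qquad h(x)=\varphi(x-S_T).
\]
The function $\varphi$ is bounded and Lipschitz, and $|\Delta_y\varphi|\le C\min(1,|y|^\alpha)$. So the assumptions hold, and $V(t,x)=\varphi(x-S_t)$. We have $\EE e^{\mathrm i\lambda S_t}=e^{-t\psi(\lambda)}$, where $\psi(\lambda)$ is comparable to $|\lambda|^\alpha$ for $|\lambda|\ge1$.

For integers $k,m\ge1$, let $I=\{k+1,\dots,k+m\}$ and consider the Riesz product
\[
q(x)=\operatorname{Im}\prod_{j\in I}\big(1+\mathrm i\,m^{-1/2}\cos4^jx\big),\qquad|q|\le2.
\]
Put $N=\lceil4^{(k+m)\alpha}\rceil$, $\tau=T/N$ and $x_i=x-S_{i\tau}$. The elementary stochastic integral
\[
\Sigma=\sum_{i<N}q(x_i)\big(\varphi(x_{i+1})-\varphi(x_i)\big)
\]
has a martingale part that is bounded in $L^2$ uniformly in $k$ and $m$, because $\varphi$ is Lipschitz. Its compensator is
\[
-\sum_jc_j\sum_{i<N}q(x_i)\cos(4^jx_i),\qquad c_j=4^{-j\alpha}\big(1-e^{-\tau\psi(4^j)}\big).
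\]
Here $c_j\ge c\tau$ for $j\in I$, and $\sum_jc_j\le C(k+m)\tau$.

The constant term of the trigonometric polynomial $q(x)\cos(4^jx)$ is $m^{-1/2}/2$ if $j\in I$, and zero otherwise. Its other frequencies $\lambda$ satisfy $|\lambda|\ge4^k$, and the moduli of its coefficients sum to at most $C_m$. For such $\lambda$ we have $\tau\psi(\lambda)\ge c_m'>0$, so
\[
\EE\Big|\sum_{i<N}e^{\mathrm i\lambda x_i}\Big|^2=\sum_{i,i'<N}e^{-|i-i'|\tau\psi(\lambda)}\le C_mN.
\]
Therefore $\Sigma$ is at most $-c\sqrt m$ plus a random variable whose $L^2$ norm is at most $C+C_m(k+m)N^{-1/2}$. For each $m$, take $k$ large. The resulting integrals have uniformly bounded integrands but are unbounded in probability. Hence $V(\cdot,x)$ is not a semimartingale \cite[Chapter II]{Protter}.

A solution of \eqref{eq:HJB} would equal $V$ by Lemma \ref{lem:sub}. It would also be a semimartingale for a.e.\ $x$, by the proof of Corollary \ref{cor:semi}(i). So there is none.
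\end{proof}

The second example explains the choice of spaces in case (c). Its data satisfy the hypotheses of \cite[Theorem 5.5]{MDST} as well as ours.

\begin{prop}\label{prop:L2}
Let $n\ge5$, $d=n+1$, $\sigma=(I,0)$ and $b=f=l=0$. Let $\nu$ be counting measure on $E=\{-1,1\}$, let $U$ be the closed unit ball of $\R^n$, and let $g=eu$. There is a deterministic, bounded, Lipschitz $h\in L^2(\R^n)$ for which \eqref{eq:HJB} has no weak solution such that $v$, $Dv$, $\Phi$ and $\Psi$ are square integrable for the unweighted measure $\PP\otimes dt\otimes dx$.
\end{prop}

\begin{proof}
Put $\epsilon_k=k^{-1/6}$, $x_k=10ke_1$ and $h(x)=-\sum_k(\epsilon_k-|x-x_k|)^+$. Then $\|h\|_{L^2}^2=C\sum_k\epsilon_k^{n+2}<\infty$.

Suppose that $\bv$ is such a solution. The infimum in the equation is a.e.\ at most the expression for any fixed $u$, and that expression commutes with mollification. By the It\^o--Wentzell formula, $v_\eps(s,X_s)$ is a submartingale for each constant control $u$. Hence
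\[
v(t,x)\le\EE_t\,v(t',X_{t'}^{t,x,u})\quad\text{a.e.},
\]
for a.e.\ $t<t'$ and also for $t'=T$. In particular, $v\le0$.

For large $k$, choose $t_k$ outside the exceptional set with $T-t_k\in[\epsilon_k^2,2\epsilon_k^2]$. Given $x\in B_1(x_k)$, choose a rational $u\in U$ with $|x+u-x_k|\le\epsilon_k/4$. With probability at least $c\epsilon_k^2$, there is exactly one jump in $(t_k,T]$, its mark is $1$, and the Brownian displacement is at most $\epsilon_k/4$. Since $\int g\,d\nu=0$, on this event $h(X_T)\le-\epsilon_k/2$. Thus $v(t_k,\cdot)\le-c\epsilon_k^3$ on $B_1(x_k)$.

Now use $u=0$ on $[t,t_k]$. For a.e.\ $t\le T/2$ this gives $v(t,\cdot)\le-c'\epsilon_k^3$ on $B_1(x_k)$. Since $\sum_k\epsilon_k^6=\infty$, $v(t,\cdot)$ is not in $L^2(\R^n)$, a contradiction.
\end{proof}

\section{Conclusion}

For bounded Lipschitz data, invertible jump maps and an uncontrolled diffusion coefficient, semiconcavity can replace non-degeneracy in the Sobolev theory of the stochastic HJB equation with jumps. It also allows controlled jumps of infinite activity, provided that the order $\beta>1$ of regularity of the data equals $2$ or exceeds the activity index. The solution is the value function, and for truncated stable jumps of index in $(1,2)$ the threshold is exact. We have not treated a controlled diffusion coefficient, the borderline condition $\rho\in L^\beta(\nu)$ with $1<\beta<2$, or degenerate equations with merely Lipschitz data. We also do not know whether the exceptional set of points $x$ in Corollary \ref{cor:semi} can be nonempty.

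\end{document}
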